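\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{{\cal R}}
\newcommand{\V}{{\cal V}}
\newcommand{\A}{{\cal A}}
\newcommand{\BB}{{\cal B}}
\newcommand{\T}{{\cal T}}
\newcommand{\G}{{\cal G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bar{\mathbf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Payoff-based Learning of Potential Maximizers without a Bound on the
Utilities: The Need for Identifiers and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies synchronous payoff-based learning in potential games.
Payoff-based Inhomogeneous Partially Irrational Play (PIPIP) remembers two
actions and two utilities, and it presumes that the utilities have been scaled
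to a known range. We ask how much memory is needed to dispense with the
scaling. If all agents use the same rule, then no finite number of remembered
steps suffices to reach the potential maximizers of every nine-agent game at a
polynomial rate. In particular, no such rule is a regular perturbation that
always makes only the maximizers stochastically stable. If the agents may use
their identifiers, the task becomes possible, and the least memory for $n$
agents is linear in $n$ up to a logarithmic factor. Finally, we determine the
range that PIPIP itself tolerates. The sharp bound on unilateral utility
differences is $1/2$, and the original convergence theorems, which assume the
bound $1$, fail in a two-agent game.
\end{abstract}

\section{Introduction}

In game theoretic cooperative control, a designer assigns utilities to the
agents so that the group objective becomes the potential of a game
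\cite{MS96,MAS09}. A learning rule is then expected to find the maximizers of
the potential. Payoff-based rules are attractive in unknown environments,
because an agent running such a rule consults only its own past actions and
the utilities that they produced.

Goto, Hatanaka and Fujita \cite{GHF} proposed a particularly economical rule
of this kind, called PIPIP. All agents update simultaneously, all use the same
rule, and each remembers two steps. The analysis assumes that a unilateral
move changes the mover's utility by less than $1$, which is presented as a
matter of scaling. To scale the utilities, however, one must know a bound on
them. In the sensor coverage problem of \cite{GHF}, this is a bound on the
very density that the sensors are supposed not to know. It is thus natural to
ask whether a longer memory could replace the assumption.

Earlier work bears on this question in two respects. The first is how
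simultaneous moves are handled. If a scheduler activates one agent at a time,
log-linear learning selects the potential maximizers at every scale
\cite{Blume}, and finite-time bounds are available \cite{MOK}. Simultaneous
revisions can destroy this property \cite{AN}. The synchronous rule of Zhu and
Mart\'{\i}nez \cite{ZM}, on which PIPIP is built, is only guaranteed to reach
Nash equilibria. Marden and Shamma \cite{MS12} recover the maximizers by
taking the exploration rate to be a high power of the noise level, and the
power needed depends on the utilities. Hatanaka, Wasa and Fujita \cite{HWF}
prove convergence of PIPIP in a monitoring game with unilateral differences
below $1/2$. Thus these synchronous guarantees of optimality are tuned to the
utility range, and they leave open whether some other rule could avoid the
tuning.

The second respect is what a finite memory makes impossible. Lower bounds for
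uncoupled and payoff-based rules are given in \cite{HM06,Bab,JLSW}. They
concern convergence to some Nash equilibrium, a task for which two remembered
steps suffice in potential games \cite{ZM}. We are not aware of a lower bound
on the memory needed to select the potential maximizers.

The primary contribution of this paper is an answer to the above question.
We call a rule scale-free if, in every potential game, its error probability
and its convergence time are bounded by powers of its noise parameter, with
exponents that may depend on the game. We prove the following.
(i) With nine or more agents, a rule common to all agents is never
scale-free, however long its memory is.
(ii) If the rule may depend on the agent's identifier and each utility may
involve $d$ agents, then memory of order $d/\log d$ is necessary.
(iii) Memory of order $d+\log n$ is sufficient, even under action
constraints.
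The negative results place no condition on the form of the rule. The rule in
(iii) uses no communication, no common clock and no knowledge of who
interacts with whom.

Two ingredients are borrowed. The observation that identical agents can act
in lockstep is the classical symmetry argument for anonymous networks
\cite{Angluin}. The use of personal action patterns that work under all
relative delays is adapted from the protocol sequences of Massey and Mathys
\cite{MM}.

The secondary contribution is the exact range of PIPIP. We show that the
constant $1/2$ used in \cite{HWF} cannot be increased. Consequently, Theorems
1 and 2 of \cite{GHF} do not hold as stated.

Section \ref{sec:pre} fixes the model and collects tools. Section
\ref{sec:main} gives the new rule and the main results, which are proved in
Section \ref{sec:proof}. Section \ref{sec:pipip} treats PIPIP, and Section
\ref{sec:con} concludes.

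\section{Preliminary}\label{sec:pre}

\subsection{Constrained Potential Games}

Each agent $i\in\V=\{1,\dots,n\}$ has a finite action set $\A_i$ with at
least two elements and a utility $U_i:\A\to\mathbb R$, where
$\A=\prod_i\A_i$. After playing $a_i$, it must choose its next action from a
set $\R_i(a_i)\subseteq\A_i$. The following is assumed throughout.

\begin{assumption}\label{ass:1}
For every $i$, the relation $a_i'\in\R_i(a_i)$ is reflexive and symmetric,
and its graph is connected.
\end{assumption}

Two joint actions $a,a'$ are \emph{adjacent} if they differ in exactly one
coordinate $i$ and $a_i'\in\R_i(a_i)$. A \emph{walk} is a sequence of joint
actions in which consecutive terms are adjacent. The game $\Gamma$ is a
\emph{potential game} with potential $\phi$ if
\begin{equation}\label{eq:pot}
U_i(a')-U_i(a)=\phi(a')-\phi(a)
\end{equation}
whenever $a,a'$ are adjacent and differ in coordinate $i$. We write
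$\zeta(\Gamma)$ for the set of maximizers of $\phi$, and $\delta(\Gamma)$ for
the largest value of (\ref{eq:pot}). The game has \emph{degree at most $d$}
if each $U_i$ depends only on the actions of a set ${\cal N}_i\ni i$ of at
most $d$ agents. The choice $d=n$ imposes no restriction. We write
$x^+=\max\{x,0\}$, and $[E]$ for the indicator of a statement $E$.

\subsection{Learning Rules with Finite Memory}

\begin{definition}[Rule with Memory $k$]\label{def:rule}
A rule with memory $k$ is a family of maps $\sigma_i^\eps$, for $i\in\V$ and
$\eps\in(0,1/2]$. The map $\sigma_i^\eps$ takes the last $k$ actions of agent
$i$ and the $k$ utilities received with them, and returns a distribution on
the currently available actions. At every step all agents draw their actions
independently from these distributions. The rule is \emph{anonymous} if
$\A_i$, $\R_i$ and $\sigma_i^\eps$ do not depend on $i$.
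\end{definition}

The maps are arbitrary and may be designed with knowledge of $n$, $d$ and the
action sets. In a game $\Gamma$, a rule makes
$z(t)=(a(t-k+1),\dots,a(t))$ a Markov process on the set $\BB$ of feasible
sequences of $k$ joint actions. Its transition matrix is denoted by
$P_\eps$. We put $\bar a=(a,\dots,a)\in\BB$.

\begin{definition}[Scale-free Rule]\label{def:learn}
A rule \emph{learns} $\Gamma$ if there are $c,C,\eps_0>0$, which may depend
on $\Gamma$, such that
\begin{equation}\label{eq:learn}
{\rm Prob}[a(t)\notin\zeta(\Gamma)]\le\eps^{c}
\end{equation}
for all $\eps\le\eps_0$, all $t\ge\eps^{-C}$ and all $z(0)\in\BB$. It is
\emph{scale-free for degree $d$} if it learns every potential game of degree
at most $d$ on the given action sets.
\end{definition}

\subsection{Resistance Tree}

A \emph{$z$-tree} is a spanning tree whose edges are directed toward the root
$z$.

\begin{proposition}[Tree formula \cite{FW}]\label{prop:tree}
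If a finite Markov process has a single recurrent class, the stationary
probability of $z$ is proportional to the sum, over all $z$-trees on the
state space, of the product of the transition probabilities of the edges.
\end{proposition}

We call the family $\{P_\eps\}$ \emph{regular} if two conditions hold for
small $\eps$. First, there is a single recurrent class, and it is aperiodic.
Second, each entry either vanishes identically or is asymptotic to a positive
multiple of $\eps^\chi$ for some $\chi\ge0$, called its \emph{resistance}.
The resistance of a path or a tree is the sum over its edges, and
$P_0=\lim_{\eps\to0}P_\eps$. A state is \emph{stochastically stable} if its
stationary probability has a positive limit as $\eps\to0$.

\begin{proposition}[\cite{Young}]\label{prop:young}
Restrict a regular family to its recurrent class. Form the complete digraph
on the recurrent classes of $P_0$, and give each edge the least resistance of
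a path between its ends. The stochastically stable states are exactly those
in the roots of the trees of least resistance in this digraph.
\end{proposition}

The next lemma shows that Definition \ref{def:learn} asks for no more than a
resistance tree analysis delivers.

\begin{lemma}\label{lem:reg}
If $\{P_\eps\}$ is regular and the last joint action of every stochastically
stable state lies in $\zeta(\Gamma)$, then the rule learns $\Gamma$.
\end{lemma}
\begin{IEEEproof}
By Proposition \ref{prop:tree}, each nonzero stationary probability is
asymptotic to a multiple of a power of $\eps$. Hence the states that are not
stochastically stable have total mass $O(\eps^{c'})$ for some $c'>0$.
Moreover, there are $L$, $K$ and a state $z_0$ with
$P_\eps^L(z,z_0)\ge\eps^K$ for all $z$ and all small $\eps$. The total
variation distance to stationarity is therefore at most
$(1-\eps^K)^{\lfloor t/L\rfloor}$, which is below $\eps$ when
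$t\ge\eps^{-K-1}$ and $\eps$ is small.
\end{IEEEproof}

We also use a form of the weak reversibility criterion from simulated
annealing \cite{Hajek,Trouve}, and include its short proof.

\begin{lemma}\label{lem:weak}
Let $\{P_\eps\}$ be regular, and let the recurrent classes of $P_0$ be the
singletons $\{\bar a\}$, $a\in\A$. Let $\rho(a,a')$ be the least resistance
of a path from $\bar a$ to $\bar a'$, and suppose that
\begin{itemize}
\item[(R1)] $\rho(a,a')\le1+(\phi(a)-\phi(a'))^+$ for adjacent $a,a'$;
\item[(R2)] any distinct $a,a'$ are joined by a walk on which
$\phi\ge\phi(a)+1-\rho(a,a')$.
\end{itemize}
Then the stochastically stable states are the $\bar a$ with
$a\in\zeta(\Gamma)$.
\end{lemma}
\begin{IEEEproof}
By (R1), all $\bar a$ lie in the recurrent class of $P_\eps$. Consider two
undirected weighted graphs on $\A$. In the first, adjacent $a,a'$ are joined
with weight $1-\min\{\phi(a),\phi(a')\}$. In the second, any distinct $a,a'$
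are joined with weight $H(a,a')$, the minimum over walks from $a$ to $a'$ of
the largest value of $1-\phi$ on the walk. For every threshold, the edges of
weight at most that threshold give the same connected components in both
graphs. So their minimum spanning trees have the same weight $S$.

By (R2), $\rho(a,a')\ge\phi(a)+H(a,a')$. Hence every $a^0$-tree has
resistance at least $\sum_{a\ne a^0}\phi(a)+S$. By (R1), this value is
attained by directing a minimum spanning tree of the first graph toward
$a^0$. It is least exactly when $a^0\in\zeta(\Gamma)$, and Proposition
\ref{prop:young} applies.
\end{IEEEproof}

\section{Learning Algorithm and Main Results}\label{sec:main}

We begin with the negative result.

\begin{theorem}\label{thm:lower}
Let $n\ge d$, $q\ge2$ and $\R_i(a_i)=\A_i=\{0,\dots,q-1\}$ for all $i$ and
$a_i$. Consider a rule with memory $k$, and suppose that either
\begin{itemize}
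\item[(a)] the rule is anonymous and $d\ge9$, or
\item[(b)] $d\ge3+6\lceil k\ln(2qk)\rceil$.
\end{itemize}
Then there is a potential game of degree at most $d$, with integer utilities
and a unique potential maximizer, which the rule does not learn.
\end{theorem}

By Lemma \ref{lem:reg}, if such a rule induces a regular family in that game,
then a non-maximizer is played in some stochastically stable state.

We next construct a scale-free rule, which we call \emph{Payoff-based
Signature Play} (PSP). An agent that wishes to compare two actions alternates
between them in a long personal pattern. The pattern has two functions. It
exposes any interference from other agents, and it records the progress of
the comparison in the agent's own recent actions. Put
\[
\nu=\max\{2,d,\lceil\log_2n\rceil\},\quad F=26\nu+5,\quad W=16^\nu,\quad
T=4\nu W,\quad k=4F.
\]
Agent $i$ owns a codeword $c_i(l,e)\in\{0,1\}^{13\nu}$ for each index
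$l\in\{1,\dots,T\}$ and each flag $e\in\{0,1\}$. The codewords are fixed in
Lemma \ref{lem:code} below. The \emph{frame} $(l,e)$ of agent $i$ is obtained
from $c_i(l,e)$ by replacing each $0$ by $01$ and each $1$ by $10$, and then
adding the prefix $1110$ and the suffix $0$. It has length $F$. A set of
steps is \emph{consistent} for an agent if, over these steps, equal actions
of that agent gave it equal utilities. PSP is given in Algorithm
\ref{alg:psp}. If an initial memory could not have been produced by the
algorithm, the agent repeats its last action until its memory is one that
could.

\begin{algorithm}[t]
\caption{Payoff-based Signature Play (PSP) for agent $i$}\label{alg:psp}
\begin{algorithmic}
\STATE {\bf Step 1 (Rest):} Keep playing the current \emph{base} action $b$.
At any step at which the last $k$ actions are all equal, with probability
$\eps$ choose $b'$ uniformly from $\R_i(b)\setminus\{b\}$ and go to Step 2
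instead.
\STATE {\bf Step 2 (Test):} For $l=1,\dots,T$, play the frame $(l,e_l)$,
reading $0$ as $b$ and $1$ as $b'$. Here $e_l=0$ if the steps of this test
before frame $l$ are consistent, and $e_l=1$ otherwise.
\STATE {\bf Step 3 (Decision):} If the whole test is consistent, with utility
$u$ for $b$ and $u'$ for $b'$, then with probability $\eps^{(u-u')^+}$ make
$b'$ the base. In all other cases keep $b$. Go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For any action sets satisfying Assumption \ref{ass:1} and any $d$, the
codewords can be chosen so that PSP is a rule with memory $104\nu+20$ and has
the following property. In every potential game $\Gamma$ of degree at most
$d$, the family $\{P_\eps\}$ is regular and its stochastically stable states
are the $\bar a$ with $a\in\zeta(\Gamma)$. In particular, PSP is scale-free
for degree $d$.
\end{theorem}

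In the setting of Theorem \ref{thm:lower} with $d\ge2$, the least memory
$k^*$ of a rule that is scale-free for degree $d$ therefore satisfies
\begin{equation}\label{eq:kstar}
\frac{d-9}{6\ln(2qd)}<k^*\le104\max\{d,\lceil\log_2n\rceil\}+20 .
\end{equation}
For $d=n$ and fixed $q$, it lies between constant multiples of $n/\log n$ and
$n$.

\section{Proof of Main Results}\label{sec:proof}

Subsections \ref{sub:erase}--\ref{sub:compare} prove Theorem
\ref{thm:lower}. We first show that a group of agents can move together so
that none of them notices a large loss of potential. We use such groups to
erase the memory of all agents at a cost independent of the utilities. It
follows that only bounded resistances influence the outcome. Finally, we show
that bounded resistances cannot decide whether $x+y>w$ when the three numbers
are observed by different agents.

Suppose, for a contradiction, that the rule learns every game of the kind
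described in Theorem \ref{thm:lower}. Put $p=1$ in case (a) and
$p=\lceil k\ln(2qk)\rceil$ in case (b), so that $n\ge d\ge3+6p$.

\subsection{Erasing the Memory}\label{sub:erase}

Let $\Gamma_0$ be the game with $U_i(a)=[a_i=1]$. In $\Gamma_0$, the word
formed by the last $k$ actions of agent $i$ is a Markov process by itself.
Let $c_0,C_0$ be the exponents of Definition \ref{def:learn} for $\Gamma_0$,
and put $K_0=C_0+1$. For a given $\eps$, call a transition between words
\emph{usable} if its probability is at least $\eps^{K_0}$.

\begin{lemma}\label{lem:solo}
For small $\eps$ and every agent, each word is connected to $1^k$ by a usable
path, and the loop at $1^k$ is usable.
\end{lemma}
\begin{IEEEproof}
Start from the given word and let $t_1=\lceil\eps^{-C_0}\rceil+k$. The
probability of a non-usable transition in the first $t_1$ steps is at most
$t_1q\eps^{K_0}$. The probability that $a_i(t)\ne1$ for some
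$t\in\{t_1-k,\dots,t_1\}$ is at most $(k+1)\eps^{c_0}$. Both tend to zero, so
some trajectory avoids both events.
\end{IEEEproof}

For each agent $j$, take a shortest usable path from $0^k$ to $1^k$, the same
for all agents in case (a), and continue it by the loop. Let
$\omega_j(0),\omega_j(1),\dots$ be the actions played along it, and put
$\omega_j(t)=0$ for $t<0$. A shortest path repeats no word. It thus has fewer
than $q^k$ steps and never returns to $0^k$.

\begin{lemma}\label{lem:tunnel}
For any set $\G$ of $2p$ agents, there are delays
$\tau_j\in\{0,\dots,k-1\}$ such that, at every $t\ge0$, the number of
$j\in\G$ with $\omega_j(t-\tau_j)\ne0$ is different from one.
\end{lemma}
\begin{IEEEproof}
In case (a), take both delays to be zero. In case (b), split $\G$ into two
halves of size $p$. It suffices to find delays for each half so that some
member of it plays a nonzero action at every $t\ge0$.

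Choose the delays independently and uniformly. Let $v_j(t)\ge1$ be the number
of nonzero entries of the word $(\omega_j(t-k+1),\dots,\omega_j(t))$. Then
$\omega_j(t-\tau_j)=0$ with probability $1-v_j(t)/k$. This probability
vanishes for the word $1^k$, and every other word occurs at most once. By the
inequality of arithmetic and geometric means, the expected number of times at
which the whole half plays $0$ is
\begin{align*}
\sum_{t\ge0}\prod_j\Big(1-\frac{v_j(t)}k\Big)
&\le\frac1p\sum_j\sum_{t\ge0}\Big(1-\frac{v_j(t)}k\Big)^p
\le\sum_{v=1}^k\binom kv(q-1)^v\exp(-pv/k)\\
&=\big(1+(q-1)\exp(-p/k)\big)^k-1\le\exp(1/2)-1<1 .
\end{align*}
Hence some choice of delays leaves no such time.
\end{IEEEproof}

We now define the games. Choose disjoint sets
$\G_1,\G_2,\G_3\subseteq\V\setminus\{1,2,3\}$ of $2p$ agents each, and call
their members \emph{guards}. Let $\theta_r$ be the indicator that all guards
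in $\G_r$ play $0$. For nonnegative integers $x\le N$, $w\le M$ and $y$ with
$x+y\ne w$, put $\alpha=(N+2)[a_1=a_2]$, $\beta=(M+4)[a_3=a_2]$ and
\begin{align*}
\psi_1&=n+x[a_1=1]+\alpha,\\
\psi_2&=n+y[a_2=1]+[a_2\le1],\\
\psi_3&=n+(w+3)[a_3\ne1]+\beta .
\end{align*}
The game $\Gamma(x,y,w;N,M)$ has utilities
\begin{equation}\label{eq:util}
U_i=[a_i=1]+\begin{cases}
\theta_i\psi_i,&i\in\{1,3\},\\
\theta_2\psi_2+\theta_1\alpha+\theta_3\beta,&i=2,\\
-\psi_r\,[a_i\ne0\text{ and }a_j=0\ \forall j\in\G_r\setminus\{i\}],
&i\in\G_r,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Its degree is at most $3+6p$. It has the potential
\[
\phi=\sum_{i\in\V}[a_i=1]+\theta_1\psi_1+\theta_2\psi_2+\theta_3\psi_3,
\]
because $\phi-U_i$ does not depend on $a_i$ for any $i$.

Since $\psi_r\ge n>2p$, all guards play $0$ at a maximizer. The agents in the
last line of (\ref{eq:util}) play $1$, and the terms $\alpha,\beta$ force
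$a_1=a_2=a_3$. Up to a constant, the potential is then $x+y+4$, $w+4$ or
$w+3$, according as this common action is $1$, $0$ or something else. Let
$a^+$ and $a^-$ be the joint actions in the first two cases. The unique
maximizer is $a^+$ if $x+y>w$, and $a^-$ if $x+y<w$.

We write $z^*$ for whichever of $\bar a^+,\bar a^-$ corresponds to the
maximizer, and $z^\circ$ for the other. Let $\one$ be the state in which all
remembered actions are $1$. By (\ref{eq:learn}), for small $\eps$ the state
$z^*$ is accessible from every state. So there is a unique stationary
distribution $\mu$, and (\ref{eq:learn}) further gives
\begin{equation}\label{eq:mu}
\mu(z^*)\ge1-k\eps^c\ge1/2,\qquad P_\eps(z^*,z^*)\ge1-(k+1)\eps^c\ge1/2 .
\end{equation}
Here and below, $c$ and the meaning of ``small $\eps$'' may depend on the
game.

\begin{lemma}\label{lem:reset}
Put $L=k+2q^k$ and $K=nK_0L$, which do not depend on $x,y,w,N,M$. In each
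game $\Gamma(x,y,w;N,M)$, we have $P_\eps^L(z^*,\one)\ge\eps^K$ for small
$\eps$.
\end{lemma}
\begin{IEEEproof}
Starting at $z^*$, let each group $\G_r$ play the delayed sequences of Lemma
\ref{lem:tunnel}. No guard is ever the only member of its group with a
nonzero action. By (\ref{eq:util}), the guards thus receive their utilities
of $\Gamma_0$, whatever the other agents do. Each step of a guard is either
usable or a wait at $0^k$, and a wait has probability at least
$1/2\ge\eps^{K_0}$ by (\ref{eq:mu}).

After $k+q^k$ steps, every guard has the word $1^k$. Then
$\theta_1=\theta_2=\theta_3=0$ has held for $k$ steps, so every agent
remembers utilities of $\Gamma_0$ only. During the next $q^k$ steps, let the
guards stay at $1$, and let every other agent follow a usable path to $1^k$
and stay there. We have prescribed at most $nL$ individual choices, each with
conditional probability at least $\eps^{K_0}$.
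\end{IEEEproof}

\subsection{Reduction to Bounded Resistances}

\begin{lemma}\label{lem:forms}
There are constants $J,B$ and functions $f_s(x,N)$, $g_s(y,N,M)$, $h_s(w,M)$,
for $s=1,\dots,J$, with values in $[-B,B]$ and the following property.
Whenever nonnegative integers satisfy $x<w-y<x'\le N$ and $w\le M$, some $s$
satisfies
\begin{equation}\label{eq:sep}
-f_s(x',N)<g_s(y,N,M)+h_s(w,M)<-f_s(x,N).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix one of the games. Let $P'_\eps$ be the process that jumps to $\one$ with
probability $\eta=\eps^{2K+2}$ at each step and otherwise follows $P_\eps$.
We first show that these restarts do not change the outcome.

Run $P_\eps$ from $\one$, let $\tau$ be the first return time, and put
\[
V(z)={\mathbb E}\sum_{t<\tau}[z(t)=z],\qquad
V'(z)={\mathbb E}\sum_{t<\tau}(1-\eta)^t[z(t)=z].
\]
Lemma \ref{lem:reset} gives $\mu(\one)\ge\eps^K/2$, and hence
${\mathbb E}\tau\le2\eps^{-K}$. By the cycle formula for stationary
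distributions, $V=\mu/\mu(\one)$, and $V'$ is proportional to the stationary
distribution of $P'_\eps$, with $V'(\one)=1$. From (\ref{eq:mu}) we get
$V(z^*)\ge1/2$ and $V(z^\circ)\le2k\eps^cV(z^*)$.

By Lemma \ref{lem:reset} again, from any state the expected number of visits
to $z^*$ before hitting $\one$ is at most $L\eps^{-K}$. Let
$t_0=\lceil\eps^{-2K-1}\rceil$. Markov's inequality gives
${\rm Prob}[\tau>t_0]\le2\eps^{K+1}$, so the times $t\ge t_0$ contribute at
most $2L\eps$ to $V(z^*)$. Therefore, for small $\eps$,
\begin{equation}\label{eq:V}
V'(z^*)\ge(1-\eta t_0)\big(V(z^*)-2L\eps\big)\ge\frac{V(z^*)}2\ge\frac14,
\qquad V'(z^\circ)\le4k\eps^cV'(z^*).
\end{equation}

Next, apply Proposition \ref{prop:tree} to $P'_\eps$. A \emph{marked tree} is
a rooted tree on $\BB$ in which some edges into $\one$ are marked as
restarts. Marked edges have weight $\eta$, any other edge $(z,z')$ has weight
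$(1-\eta)P_\eps(z,z')$, and the weight of the tree is the product. The total
weight $Z(z)$ of the marked $z$-trees is proportional to $V'(z)$. The tree
consisting of restarts alone shows that $Z(\one)\ge\eta^{|\BB|-1}$. Thus
(\ref{eq:V}) yields
\begin{equation}\label{eq:Z}
Z(z^*)\ge\eta^{|\BB|-1}/4,\qquad Z(z^\circ)\le4k\eps^cZ(z^*).
\end{equation}

By (\ref{eq:util}), the utilities of $\{1\}\cup\G_1$ involve only the
parameters $(x,N)$. Those of $\{3\}\cup\G_3$ involve only $(w,M)$, and all
others involve only $(y,N,M)$. The agents randomize independently, and $\eta$
involves no parameter. Hence the weight of each marked tree is a product of
three factors in $[0,1]$, depending respectively on $(\eps,x,N)$,
$(\eps,y,N,M)$ and $(\eps,w,M)$.

There are finitely many marked trees and countably many parameter values. We
can thus choose one sequence $\eps\to0$ along which
$\log(\text{factor})/\log\eps$ converges in $[0,\infty]$ for every factor.
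Call the sum of the three limits the resistance of the tree, and put
$B=(2K+2)|\BB|$. By (\ref{eq:Z}), some marked $z^*$-tree has resistance below
$B$ and strictly below that of every marked $z^\circ$-tree.

Now replace each of the three limits by its minimum with $B$, and denote the
new sum for a tree $\T$ by $R_\T$. A sum below $B$ is unchanged, and any
other sum remains at least $B$. So in every one of our games, some marked
$z^*$-tree has a strictly smaller value of $R$ than every marked
$z^\circ$-tree.

Let $s$ enumerate the pairs $(\T^-,\T^+)$ of a marked $\bar a^-$-tree and a
marked $\bar a^+$-tree. Then
$R_{\T^-}-R_{\T^+}=f_s(x,N)+g_s(y,N,M)+h_s(w,M)$, with all three terms in
$[-B,B]$. Given $x<w-y<x'$, take the tree $\T^-$ just obtained for
$\Gamma(x,y,w;N,M)$ and the tree $\T^+$ obtained for $\Gamma(x',y,w;N,M)$.
The difference $R_{\T^-}-R_{\T^+}$ is negative in the first game and positive
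in the second, which is (\ref{eq:sep}).
\end{IEEEproof}

\subsection{Bounded Functions Cannot Compare Sums}\label{sub:compare}

Two numbers can be compared through a bounded function such as $\arctan$,
because (\ref{eq:sep}) requires no uniform margin. This is the reason for
using three numbers. The next lemma contradicts Lemma \ref{lem:forms} and
thereby proves Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:ergodic}
No bounded functions have the property stated in Lemma \ref{lem:forms}.
\end{lemma}
\begin{IEEEproof}
Suppose that they do, and put $\ell=2J+1$. For each integer $m\ge1$, Ramsey's
theorem provides $N_m$ and multiples $0\le x_0<\dots<x_\ell\le N_m$ of $m+1$
such that, for each $s$, the sign of $f_s(x_j,N_m)-f_s(x_i,N_m)$ is the same
for all $i<j$. For $i=1,\dots,\ell$, put
\[
I^m_{s,i}=[-f_s(x_i,N_m),\,-f_s(x_{i-1},N_m)]
\]
if that sign is positive, and $I^m_{s,i}=\emptyset$ otherwise. For fixed $m$
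and $s$, every real number lies in at most two of these intervals. Let
$X^m_i$ be the set of integers strictly between $x_{i-1}$ and $x_i$. It has
at least $m$ elements.

Let $\Omega$ be the set of sequences $u:\{0,1,\dots\}\to[-B,B]^J$ such that,
for every $m\ge1$ and $y\ge0$, some $\gamma\in[-B,B]^J$ satisfies
\begin{equation}\label{eq:omega}
\forall i\ \ \forall\xi\in X_i^m\ \ \exists s:\quad
u_s(y+\xi)+\gamma_s\in I^m_{s,i}.
\end{equation}
For fixed $m$ and $y$, the existence of $\gamma$ is a closed condition on
$u$, since the intervals are closed and $\gamma$ ranges over a compact set.
So $\Omega$ is compact in the product topology, and the shift maps it into
itself. It is also nonempty. Indeed, for $M\ge y+N_m$, property
(\ref{eq:sep}) gives (\ref{eq:omega}) with $u_s(\cdot)=h_s(\cdot,M)$ and
$\gamma_s=g_s(y,N_m,M)$. Hence $\Omega$ contains every pointwise
subsequential limit of $h(\cdot,M)$ as $M\to\infty$.

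It follows that $\Omega$ carries an ergodic shift-invariant probability
measure \cite{Walters}. Let $\pi_s$ be the law of $u_s(0)$ under this
measure. For a set $X$ of consecutive nonnegative integers, put
\[
E_s(X)=\sup_I\Big|\frac{|\{\xi\in X:u_s(\xi)\in I\}|}{|X|}-\pi_s(I)\Big|,
\]
where $I$ ranges over closed intervals. The expectation of $E_s(X)$ depends
only on $|X|$. It tends to zero as $|X|\to\infty$, by the Glivenko--Cantelli
theorem for stationary ergodic sequences \cite{Tucker}. We can thus choose
first $m$ and then $u\in\Omega$ so that $\sum_{s,i}E_s(X^m_i)<1$. Taking
$\gamma$ from (\ref{eq:omega}) with $y=0$, we obtain
\[
\ell\le\sum_{i,s}
\frac{|\{\xi\in X^m_i:u_s(\xi)\in I^m_{s,i}-\gamma_s\}|}{|X^m_i|}
<1+\sum_s\sum_i\pi_s(I^m_{s,i}-\gamma_s)\le1+2J=\ell,
\]
a contradiction.
\end{IEEEproof}

\subsection{Analysis of PSP}

We turn to Theorem \ref{thm:upper}. Let $S_i^e(0),\dots,S_i^e(TF-1)$ be the
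concatenation of the frames $(1,e),\dots,(T,e)$ of agent $i$.

\begin{lemma}\label{lem:code}
The codewords can be chosen so that the following hold.
\begin{itemize}
\item[(C1)] The $2T$ codewords of each agent are distinct.
\item[(C2)] Take any set of at most $\nu$ agents, and give each member $j$ a
flag $e_j$, an offset $\tau_j\in\{0,\dots,(T-W)F\}$ and a target
$\xi_j\in\{0,1\}$. Then some $t\in\{0,\dots,WF-1\}$ satisfies
$S_j^{e_j}(\tau_j+t)=\xi_j$ for all members $j$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose all bits independently and uniformly. For $\nu\ge2$ we have
$n\le2^\nu$, $T\le2^{5\nu+1}$ and $F\le2^{3\nu}$. So (C1) fails with
probability at most $2nT^2\,2^{-13\nu}\le2^{3-2\nu}\le1/2$.

Fix the data in (C2). Only five positions of a frame are not determined by
its codeword, and $F>5\nu$. Hence there is $t_1\in\{0,\dots,F-1\}$ such that,
for every member $j$, position $\tau_j+t_1$ carries a codeword bit or its
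complement. The symbols of the members at the $W$ times
$t_1,t_1+F,\dots,t_1+(W-1)F$ come from different codewords, so they are
independent and uniform. The target is missed with probability at most
$(1-2^{-\nu})^W\le\exp(-8^\nu)$. There are at most
$(4nTF)^\nu\le2^{11\nu^2}$ choices of the data, and
$2^{11\nu^2}\exp(-8^\nu)<1/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:memory}
PSP is a rule with memory $k=4F$.
\end{lemma}
\begin{IEEEproof}
Consider a history of one agent that begins with $k$ equal actions and then
follows Algorithm \ref{alg:psp} under arbitrary utilities. Its last $k$
entries form the \emph{window}. We show that the window determines the
distribution of the next action. Within a test, the only runs of three or
more equal actions are the blocks $111$ that open the frames. Every test is
preceded by a run of length at least $k$.

If the last four actions are equal, the agent is in Step 1, and the window
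shows whether it may start a test. Otherwise it is in a test, or at most
three steps past the end of one. If the window then contains four equal
consecutive actions, they belong to the run before this test, and the whole
test so far is visible.

In the remaining case, at least $4F-6$ entries of the window belong to the
test. The pattern $b\,b'b'b'\,b$ then identifies $b$, $b'$ and the frame
boundaries, and the last two completed frames lie in the window. By (C1), the
later of them reveals its index $l$ and its flag $e_l$. Every frame contains
both actions. So frames $1,\dots,l$ are jointly consistent if and only if
$e_l=0$ and frames $l-1,l$ are jointly consistent, which can be read from the
window. If $l<T$, this determines frame $l+1$ and hence the next action. If
$l=T$, the agent either makes the decision of Step 3, with $u$ and $u'$
visible, or has already made it and repeats its last action.
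\end{IEEEproof}

The windows arising in this proof include all windows with constant actions,
and their set is closed under the algorithm. So an agent with any other
initial memory enters this set within $k$ steps and stays in it.

The next lemma shows that every accepted move has been evaluated correctly,
however the tests overlap. When several agents change their bases at the same
step, we regard the changes as made one at a time in an arbitrary order.

\begin{lemma}\label{lem:sound}
Consider a trajectory starting at a state $\bar a^0$. If agent $i$ changes
the joint base from $a$ to $a'$ after a test with utilities $u,u'$, then
$u-u'=\phi(a)-\phi(a')$.
\end{lemma}
\begin{IEEEproof}
Divide the test of $i$ into $4\nu$ blocks of $WF$ steps. All tests have the
same length. So, during this one, each other agent in ${\cal N}_i$ ends at
most one test, starts at most one, and changes its flag at most once in each.
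These are at most $4(\nu-1)$ events, and the flag of $i$ is $0$ throughout.
Hence there is a block during which each $j\in{\cal N}_i$ either rests
throughout or stays in one test with one flag.

Let $Y_j$ consist of the base of $j$ in the first case, and of its two tested
actions in the second. By (C2), every element of
$\prod_{j\in{\cal N}_i}Y_j$ is played during the block. The test of $i$ is
consistent, so on this product $U_i$ equals $u$ when $i$ plays $a_i$, and
$u'$ when $i$ plays $a_i'$. A test that starts after the block ends strictly
later than the test of $i$. Therefore $a_j\in Y_j$ for all $j\in{\cal N}_i$.
It follows that $U_i(a)=u$ and $U_i(a')=u'$, and (\ref{eq:pot}) gives the
claim.
\end{IEEEproof}

We can now prove Theorem \ref{thm:upper}. Every nonzero transition
probability is a product of factors of the forms $1$, $1-\eps$,
$\eps/(|\R_i(b)|-1)$, $\eps^\Delta$ and $1-\eps^\Delta$ with $\Delta>0$.
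Under $P_0$ no test starts, so every state leads to some $\bar a$, and each
$\bar a$ is absorbing. A test made while all other agents rest is consistent,
which gives (R1). Hence all the $\bar a$ communicate for $\eps>0$. They have
loops, so $\{P_\eps\}$ is regular.

Along any path from $\bar a$ to $\bar a'$ with $a\ne a'$, the joint base
traces a walk $a=a^0,\dots,a^r=a'$ with $r\ge1$. Each change needs its own
test. By Lemma \ref{lem:sound}, the resistance of the path is at least
\[
\sum_{j=1}^r\Big(1+\big(\phi(a^{j-1})-\phi(a^j)\big)^+\Big)
\ge1+\phi(a)-\min_j\phi(a^j).
\]
This is (R2). Lemmas \ref{lem:weak} and \ref{lem:reg} complete the proof of
Theorem \ref{thm:upper}.

\section{Application to PIPIP}\label{sec:pipip}

We recall the rule of \cite{GHF}, for which $|\R_i(a_i)|\ge3$ is assumed. Fix
$\kappa\in(0,1/2]$, and at time $t$ let
$\Delta_i=U_i(a(t-2))-U_i(a(t-1))$. With probability $\eps$, agent $i$
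\emph{explores}. It then plays a uniformly chosen available action other than
$a_i(t-1)$, and also other than $a_i(t-2)$ if $\Delta_i>0$. If it does not
explore and $\Delta_i\le0$, it repeats $a_i(t-1)$. If it does not explore and
$\Delta_i>0$, it repeats $a_i(t-1)$ with probability $\kappa\eps^{\Delta_i}$
and plays $a_i(t-2)$ otherwise.

With constant $\eps$, this rule is called PHPIP. PIPIP uses
$\eps(t)=t^{-1/(n(D+1))}$, where $D$ is the largest diameter of the action
graphs. PHPIP induces a regular family, and the recurrent classes of $P_0$
are the singletons $\{\bar a\}$ \cite[Lemmas 1 and 2]{GHF}. It is anonymous
and has memory $2$, so Theorem \ref{thm:lower} shows that it must fail in
some game. The following theorem locates the scale at which failure begins.

\begin{theorem}\label{thm:pipip}
(a) PHPIP learns every potential game with $\delta(\Gamma)\le1/2$.

(b) For every $\delta\in(1/2,1)$, there is a two-agent potential game with
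$\delta(\Gamma)=\delta$ that satisfies Assumptions 1 and 2 of \cite{GHF} and
has the following property. For every $\kappa\in(0,1/2]$, the unique
stochastically stable state of PHPIP is $\bar a$ for some
$a\notin\zeta(\Gamma)$, and under PIPIP
\[
\lim_{t\to\infty}{\rm Prob}[a(t)\in\zeta(\Gamma)]=0 .
\]
\end{theorem}

Part (a) with strict inequality is essentially due to \cite{HWF}. We prove it
to cover the endpoint.

\begin{IEEEproof}
Consider a path from $\bar a$ to $\bar a'\ne\bar a$ with $r$ explorations.
Then $r\ge1$ and the resistance is at least $r$. An agent reaches a new
action only by exploring, so $a$ and $a'$ are joined by a walk with at most
$r$ steps. If $r=1$, then $a,a'$ are adjacent and the resistance is
$1+(\phi(a)-\phi(a'))^+$. Such a path exists for every adjacent pair, which
gives (R1).

(a) For $r=1$, the walk $a,a'$ satisfies (R2). For $r\ge2$, we have
$\phi\ge\phi(a)-r/2\ge\phi(a)+1-r$ along the walk just mentioned. So (R2)
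holds, and Lemmas \ref{lem:weak} and \ref{lem:reg} apply.

(b) Let $\A_1=\A_2=\{0,1,1',2\}$, and allow all moves except those between
$0$ and $2$. The sets $\R_i(a_i)$ have three or four elements, so the range
of $\kappa$ prescribed in \cite{GHF} is $(1/3,1/2]$. The \emph{level} of $a$
is $a_1+a_2$, with $1'$ counted as $1$. Fix $\delta'\in(1/2,\delta)$, and let
$\phi$ take the values
\[
0,\quad-\delta,\quad-2\delta,\quad-2\delta+\delta',\quad-2\delta+2\delta'
\]
on levels $0,\dots,4$. Put $U_1=\phi+2\delta[a_2\ne0]$ and
$U_2=\phi+2\delta[a_1\ne0]$. This is a potential game with
$\delta(\Gamma)=\delta$ and $\zeta(\Gamma)=\{(0,0)\}$.

If both agents explore from $(0,0)$ to $(1,1)$, neither utility changes and
both stay. Hence $\rho((0,0),(1,1))\le2$. Every joint action of level $1$ has
an edge of resistance $1$ to $(0,0)$, and every one of level $2$ or $3$ has
an edge of resistance $1$ to the next higher level. These $15$ edges form a
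$(2,2)$-tree of resistance at most $16$.

We claim that every tree with another root has resistance above $16$. By the
first paragraph of the proof, all edges cost at least $1$, and those leaving
$(0,0)$ cost at least $1+\delta$. Edges leaving $(2,2)$, and edges from level
$3$ to lower levels, cost at least $1+\delta'$. Since $\delta+\delta'>1$, the
claim holds unless the root is $(0,0)$. In that case, follow the tree from
$(2,2)$ until it first reaches a level at most $2$. If the last edge starts
at level $3$, the total is at least $15+2\delta'>16$. It remains to show that
$\rho((2,2),a)>2$ for every $a$ of level at most $2$.

A path of resistance at most $2$ to such an $a$ has exactly two explorations.
On it, an agent that has just moved and lost utility must either return or
explore. Suppose first that one agent makes both explorations. It must then
move from $2$ through $1$ or $1'$ to $0$. The last move lowers its utility,
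so it returns, and the path ends at level $3$. Suppose next that each agent
explores once. Then both must end in $\{1,1'\}$, and both utilities equal
$\phi+2\delta$ throughout. An agent that explores first loses utility and
returns to $2$. At this return $\phi$ does not decrease, whether the other
agent explored at the same step, explores now, or has not yet explored. So
the first agent stays at $2$ for good. Both cases are impossible, which
proves the claim. By Proposition \ref{prop:young}, $\overline{(2,2)}$ is the
unique stochastically stable state.

For PIPIP we have $\eps(t)=t^{-1/6}$. We use the following criterion
\cite{IM}: if an inhomogeneous process is weakly ergodic and the stationary
distributions $\mu_t$ of its transition matrices satisfy
$\sum_t\|\mu_{t+1}-\mu_t\|_1<\infty$, then its law converges to
$\lim_t\mu_t$. By the tree above, every state has a path of resistance at
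most $5$ to $\overline{(2,2)}$, and loops extend these paths to a common
length. Since $\sum_t\eps(t)^5=\infty$, the process is weakly ergodic. By
Proposition \ref{prop:tree}, each stationary probability is a ratio of finite
linear combinations of real powers of $\eps$. It is therefore monotone for
small $\eps$, which gives the summability. Hence
${\rm Prob}[a(t)=(2,2)]\to1$.
\end{IEEEproof}

The step of \cite{GHF} that fails is Lemma 5, where Kruskal's algorithm is
applied to a directed graph. In the above game, the tree of least resistance
contains a simultaneous move.

Part (a) also shows that the rate in Definition \ref{def:learn} cannot simply
be dropped from Theorem \ref{thm:lower}. For $q\ge3$, enumerate the potential
games with integer utilities. Choose $\lambda_j>0$ with
$\lambda_j\delta(\Gamma)\le1/2$ for the first $j$ of them. Choose
$\eps_j\downarrow0$ so that PHPIP, run on the utilities $\lambda_jU_i$, has
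stationary error probability at most $1/j$ in these games whenever
$\eps\le\eps_j$. Using $\lambda_j$ for $\eps\in(\eps_{j+1},\eps_j]$ gives an
anonymous rule with memory $2$ whose stationary error probability tends to
zero in every one of the games. By Theorem \ref{thm:lower}, no device of this
kind attains a polynomial rate.

\section{Conclusion}\label{sec:con}

We have shown that the scaling assumption of PIPIP reflects a limitation of
all synchronous payoff-based rules with short memory. Without a bound on the
utilities, identical agents cannot find the potential maximizers at a
polynomial rate with any finite memory. Agents with identifiers can, and the
memory they need is nearly linear in their number. For PIPIP itself, the
admissible bound on unilateral differences is exactly $1/2$.

We have not closed the logarithmic gap in (\ref{eq:kstar}). Theorem
\ref{thm:lower} concerns rules that retain nothing beyond their last $k$
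steps, so it does not cover clocks or additional internal states. Finally, a
test of PSP has length exponential in $\nu$, although independent of $\eps$
and of the utilities. We do not know whether tests of polynomial length are
possible with the same memory.

\begin{thebibliography}{99}
\bibitem{MS96} D. Monderer and L. S. Shapley, ``Potential Games,''
{\it Games and Economic Behavior}, Vol. 14, pp. 124--143, 1996.
\bibitem{MAS09} J. R. Marden, G. Arslan and J. S. Shamma, ``Cooperative
Control and Potential Games,'' {\it IEEE Trans. on Systems, Man, and
Cybernetics, Part B}, Vol. 39, pp. 1393--1407, 2009.
\bibitem{GHF} T. Goto, T. Hatanaka and M. Fujita, ``Payoff-based
Inhomogeneous Partially Irrational Play for Potential Game Theoretic
Cooperative Control of Multi-agent Systems,'' arXiv:1107.4838, 2011.
\bibitem{Blume} L. E. Blume, ``The Statistical Mechanics of Strategic
Interaction,'' {\it Games and Economic Behavior}, Vol. 5, pp. 387--424, 1993.
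\bibitem{MOK} A. Maddux, R. Ouhamma and M. Kamgarpour, ``Finite-time
Convergence to an $\epsilon$-efficient Nash Equilibrium in Potential Games,''
arXiv:2405.15497, 2024.
\bibitem{AN} C. Al\'os-Ferrer and N. Netzer, ``The Logit-response
Dynamics,'' {\it Games and Economic Behavior}, Vol. 68, pp. 413--427, 2010.
\bibitem{ZM} M. Zhu and S. Mart\'{\i}nez, ``Distributed Coverage Games for
Mobile Visual Sensor Networks,'' arXiv:1002.0367, 2010.
\bibitem{MS12} J. R. Marden and J. S. Shamma, ``Revisiting Log-linear
Learning: Asynchrony, Completeness and Payoff-based Implementation,''
{\it Games and Economic Behavior}, Vol. 75, pp. 788--808, 2012.
\bibitem{HWF} T. Hatanaka, Y. Wasa and M. Fujita, ``Cooperative Environmental
Monitoring for PTZ Visual Sensor Networks: A Payoff-based Learning
Approach,'' arXiv:1302.2017, 2013.
\bibitem{HM06} S. Hart and A. Mas-Colell, ``Stochastic Uncoupled Dynamics and
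Nash Equilibrium,'' {\it Games and Economic Behavior}, Vol. 57,
pp. 286--303, 2006.
\bibitem{Bab} Y. Babichenko, ``Completely Uncoupled Dynamics and Nash
Equilibria,'' {\it Games and Economic Behavior}, Vol. 76, pp. 1--14, 2012.
\bibitem{JLSW} A. D. Jaggard, N. Lutz, M. Schapira and R. N. Wright,
``Self-stabilizing Uncoupled Dynamics,'' arXiv:1403.5791, 2014.
\bibitem{Angluin} D. Angluin, ``Local and Global Properties in Networks of
Processors,'' in {\it Proc. of the 12th ACM Symposium on Theory of
Computing}, pp. 82--93, 1980.
\bibitem{MM} J. L. Massey and P. Mathys, ``The Collision Channel without
Feedback,'' {\it IEEE Trans. on Information Theory}, Vol. 31,
pp. 192--204, 1985.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, {\it Random Perturbations of
Dynamical Systems}, Springer, 1984.
\bibitem{Young} H. P. Young, ``The Evolution of Conventions,''
{\it Econometrica}, Vol. 61, pp. 57--84, 1993.
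\bibitem{Hajek} B. Hajek, ``Cooling Schedules for Optimal Annealing,''
{\it Mathematics of Operations Research}, Vol. 13, pp. 311--329, 1988.
\bibitem{Trouve} A. Trouv\'e, ``Cycle Decompositions and Simulated
Annealing,'' {\it SIAM Journal on Control and Optimization}, Vol. 34,
pp. 966--986, 1996.
\bibitem{Walters} P. Walters, {\it An Introduction to Ergodic Theory},
Springer, 1982.
\bibitem{Tucker} H. G. Tucker, ``A Generalization of the Glivenko--Cantelli
Theorem,'' {\it Annals of Mathematical Statistics}, Vol. 30,
pp. 828--830, 1959.
\bibitem{IM} D. Isaacson and R. Madsen, {\it Markov Chains: Theory and
Applications}, Wiley, 1976.
\end{thebibliography}
\end{document}
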